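# Sharp reconstruction rates for robust projection-pursuit principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the robust functional principal components of Bali, Boente, Tyler and Wang (2011) reconstruct the curves when no model is assumed. Suppose that, apart from a fraction $\varepsilon\in(0,1/2)$, the curves are approximated within $m^{-a}$ by the first $m$ elements of some basis, for every $m$. For the MAD and for Tukey's $M$-scale, the quantiles of the error with $q$ components have worst-case order exactly $q^{-a/(2a+1)}$, at all levels below $1/2-\varepsilon$. This is slower than $q^{-1/2}$, however smooth the curves are. Up to a factor vanishing arbitrarily slowly, the lower bound holds for infinitely many $q$ for a single process that satisfies the known consistency conditions. The loss is caused by the choice of scale. With a trimmed geometric mean of pairwise distances, which has breakdown point $1/4$, the same procedure attains the optimal order $q^{-a}$ at a fixed quantile level, for every such law with $\varepsilon\le1/4$.

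## 1. Introduction

The projection-pursuit approach of Li and Chen (1985) builds an orthonormal system one element at a time. Given a random element $X$ and a robust scale $\sigma_{\mathrm R}$, the $j$th direction is

$$\phi_j\in\arg\max\{\sigma_{\mathrm R}(\langle\alpha,X\rangle):\ \|\alpha\|=1,\ \alpha\perp\phi_1,\dots,\phi_{j-1}\}.$$

Bali, Boente, Tyler and Wang (2011), henceforth BBTW, extended this approach to Hilbert spaces. They proved consistency for general laws, and they identified the limits with eigenfunctions when the squared scale is a quadratic form in $\alpha$, as it is for elliptical laws. Influence functions and finite-dimensional limit laws are studied in Cui, He and Ng (2003), Croux and Ruiz-Gazen (2005) and Bali and Boente (2015).

In applications, the directions serve as a basis in which the curves are expanded; see Hyndman and Ullah (2007) and Kalogridis and Van Aelst (2019). For classical components, this use is justified by the optimality of the Karhunen–Loève expansion. For elliptical laws, Boente, Salibián-Barrera and Tyler (2014) proved a version of that optimality which needs no moments. For general laws, the spectral theorem is unavailable: under a continuity condition, only the variance is always a quadratic form in $\alpha$ (Virta, 2018, Corollary 4).

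Other robust methods minimize a residual criterion directly, as in Boente and Salibián-Barrera (2015); Lerman and Maunu (2018) give a survey. Bhaskara and Kumar (2018) obtain worst-case guarantees for algorithms that remove outliers and use more dimensions than the competing subspace. The closest results for a sequential construction are those of Binev et al. (2011) and DeVore, Petrova and Wojtaszczyk (2013). They show that the greedy basis of a compact set inherits the polynomial decay of its Kolmogorov widths. Their criterion is the largest residual, which tolerates no outliers. We know of no reconstruction bound for robust projection pursuit under general laws.

This paper gives such bounds. Suppose that, apart from a small fraction, the curves lie in a ball of radius $R$ and within distance $r$ of a subspace of dimension $m$. We bound a suitable quantile of the error with $q$ directions by a multiple of

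$$r+R\sqrt{m/q}\quad\text{for bounded $M$-scales},\qquad\qquad r+Re^{-cq/m}\quad\text{for a trimmed geometric scale}.$$

We also show that the first bound cannot be improved for the two robust scales used by BBTW. These scales ignore how far out a rejected observation lies. A small group of atypical curves can therefore attract one direction after another, while each direction removes only a tiny part of the variation of the other curves.

Section 2 fixes notation. Section 3 contains the upper bound and the examples for $M$-scales, and Section 4 treats the geometric scale. The resulting rates are compared in Section 5, and Section 6 has some concluding remarks. Proofs are given in the Appendix.

## 2. Preliminaries

### 2.1. Directions and reconstruction error

Let $X\sim P$ take values in an infinite-dimensional separable Hilbert space $\mathcal H$. For a scale functional $\sigma_{\mathrm R}$, write $\sigma(\alpha)=\sigma_{\mathrm R}(\langle\alpha,X\rangle)$. The orthogonal projection onto a closed subspace $L$ is $\pi_L$. Given orthonormal $\phi_1,\phi_2,\dots$, let $T_j$ be the orthogonal complement of $\phi_1,\dots,\phi_j$, with $T_0=\mathcal H$, and put $\pi_j=\pi_{T_j}$.

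For $0<\kappa\le1$, we call $\phi_1,\dots,\phi_q$ *$\kappa$-directions* if

$$\sigma(\phi_j)\ge\kappa\sup\{\sigma(\alpha):\alpha\in T_{j-1},\ \|\alpha\|=1\},\qquad 1\le j\le q.$$

When $\kappa=1$ we call them *exact*. These are the raw directions of BBTW. Our upper bounds allow any $\kappa$, and our lower bounds hold for every choice of exact directions.

The reconstruction error at level $u\in(0,1)$ is

$$\mathcal E_q(u)=\inf\bigl\{s\ge0:\ \mathbb P(\|\pi_q(X-x_0)\|\le s)\ge u\ \text{ for some }x_0\in\mathcal H\bigr\}.$$

Thus a fraction $u$ of the curves is reproduced to this accuracy by a center and $q$ scores.

Fix an orthonormal basis $f_1,f_2,\dots$, let $\mathcal H_m$ be the span of its first $m$ elements, and define, for $a>0$,

$$|x|_a=\sup_{m\ge0}\,(m+1)^a\operatorname{dist}(x,\mathcal H_m).$$

For the Fourier basis this is a Besov norm of smoothness $a$. Note that $|x|_a\le m^a\|x\|$ on $\mathcal H_m$. We use the following assumptions, none of which restricts the exceptional fraction $\varepsilon$ of the curves.

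**(A1)** For some $\mu\in\mathcal H$ and some subspace $L$ of dimension $m\ge1$, with probability at least $1-\varepsilon$ we have both $\|X-\mu\|\le R$ and $\operatorname{dist}(X-\mu,L)\le r$. Here $R>0$ and $r\ge0$.

**(A2)** $\mathbb P(|X|_a\le1)\ge1-\varepsilon$.

The procedure is given neither $L$ nor the basis.

### 2.2. $M$-scales

Let $\chi$ be even, nondecreasing on $[0,\infty)$ and continuous at $0$, with $\chi(0)=0$ and $\chi(\infty)=1$. For $0<\delta<1$, the $M$-scale about the median is

$$\sigma_{\mathrm M}(Y)=\inf\{s>0:\ \mathbb E\chi((Y-\operatorname{med}Y)/s)\le\delta\}.$$

The lower bounds require one further condition.

**(M)** There are constants $K_\chi,c_\chi$ such that $\chi(y)\le K_\chi y^2$ for all $y$, and $\chi(y)=1$ for $|y|>c_\chi$.

It holds for the MAD, where $\chi(y)=1\{|y|>c_\chi\}$, and for Tukey's score $\chi(y)=1-(1-y^2/c_\chi^2)_+^3$. BBTW use both with $\delta=1/2$.

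**Remark 2.1.** The consistency theorem of BBTW (Theorem 4.1) for the raw estimators assumes three things: the directions are unique up to sign (S0), $\sigma$ is weakly continuous on bounded sets (S1), and its empirical version converges uniformly on the unit sphere almost surely (S2). The last two hold if $\sigma_{\mathrm R}$ is weakly continuous at the law of every projection of $X$. Indeed, these laws form a compact set as $\alpha$ ranges over the unit ball, and their empirical versions converge uniformly in the Prohorov metric by Lemma 6.1 and Theorem 6.1 of BBTW. An $M$-scale is continuous at point masses and at laws with an everywhere positive density.

## 3. Reconstruction with $M$-scales

We begin with a bound that holds for every law satisfying (A1).

**Theorem 3.1.** *Let $\sigma_{\mathrm R}$ be an $M$-scale, and let $\varepsilon<\delta$ and $0<u<1-\delta-\varepsilon$. Under (A1), all $\kappa$-directions satisfy*

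$$\mathcal E_q(u)\le 2r+CR\sqrt{m/q},$$

*where $C$ depends only on $\chi,\delta,\varepsilon,u,\kappa$.*

The second term is present even when $r=0$. To show that it is needed, let $F$ be the span of $f_2,\dots,f_{m+1}$ and let $E$ be the span of the next $q+1$ basis elements. Put $N=m+q+2$. Let $G_F$, $G_E$ and $G_N$ be standard Gaussian vectors in $F$, $E$ and $\mathcal H_N$, and let $V$ be uniform on $[-R,-R/2]\cup[R/2,R]$. With all ingredients independent, define

$$X=\tau G_N+\begin{cases}Vf_1&\text{with probability }\delta-p/2,\\ G_E&\text{with probability }p,\\ vG_F&\text{with probability }1-\delta-p/2.\end{cases}\tag{3.1}$$

The second group is the contamination. The term $\tau G_N$ is small, and only serves to give the law a density.

**Proposition 3.1.** *Assume (M) and let $0<p<\min(\delta,1-\delta)$. There are $v\in(0,1]$, $K\ge1$ and $c_0>0$, depending only on $\chi,\delta,p$, with the following property. If $m,q\ge1$, $R\ge K\sqrt{\max(m,q)}$ and $0<\tau\le1/R$, then any exact directions $\phi_1,\dots,\phi_q$ of (3.1) are orthogonal to $F$ and satisfy $\langle\phi_j,f_1\rangle^2\le1/(2q)$. Moreover,*

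$$\mathbb P\bigl(\|\pi_q(X-x_0)\|\le c_0\sqrt m\bigr)\le2p\qquad\text{for every }x_0\in\mathcal H.$$

For large $q$, all $q$ directions therefore lie almost inside the space of the contamination. This happens however small $p$ is, although the contaminating curves are no larger in order of magnitude than those of the first group.

**Theorem 3.2.** *Assume (M) and let $\varepsilon,u\in(0,1)$. There is $c>0$ such that, for all $m\ge2$, $q\ge1$ and $r,R>0$, some symmetric law satisfying (A1) has*

$$\mathcal E_q(u)\ge cR\min\bigl(1,\sqrt{m/q}\bigr)$$

*for every choice of exact directions.*

The law in Theorem 3.2 depends on $q$. The next result uses a single process, almost all of whose paths are smooth.

**Theorem 3.3.** *Assume (M). Let $a>0$ and let $\omega_q$ be positive numbers tending to $0$. There is a symmetric $X$ with $\mathbb E\|X\|^2<\infty$ such that:*

*(a) $|X|_a<\infty$ almost surely;*

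*(b) all exact directions exist and are unique up to sign, and (S1) and (S2) hold;*

*(c) for each $u\in(0,1)$, $\mathcal E_q(u)\ge\omega_q\,q^{-a/(2a+1)}$ for infinitely many $q$.*

By (b), the raw estimators of BBTW converge almost surely to these directions. By (a), the fixed basis $f_1,f_2,\dots$ approximates almost every path at the rate $q^{-a}$.

## 4. A scale that avoids the loss

### 4.1. The trimmed geometric scale

Fix $0<u_0<u_1<1$ and put $w=u_1-u_0$. For a random variable $W\ge0$ with quantile function $F_W^{-1}$, let

$$\operatorname{gm}(W)=\exp\Bigl\{\frac1w\int_{u_0}^{u_1}\log F_W^{-1}(t)\,dt\Bigr\}.$$

With $Y'$ an independent copy of $Y$, define

$$\sigma_{\mathrm G}(Y)=\operatorname{gm}(|Y-Y'|).$$

This is location invariant and scale equivariant. Its logarithm is a generalized $L$-functional in the sense of Serfling (1984). The $Q_n$ scale of Rousseeuw and Croux (1993) uses a single quantile of the same distances.

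At a continuous law, a contaminating fraction $\varepsilon$ can make a fraction $\varepsilon^2$ of the distances vanish, or a fraction

$$\bar\varepsilon=2\varepsilon-\varepsilon^2$$

of them diverge. The breakdown point is therefore $\min(\sqrt{u_0},1-\sqrt{u_1})$. By convergence of quantiles, $\sigma_{\mathrm G}$ is weakly continuous wherever $\mathbb P(Y=Y')\ne u_0$. Hence Remark 2.1 applies when every projection is continuous or constant.

Throughout this section, $\sigma_{\mathrm R}=\sigma_{\mathrm G}$ and

$$\bar\varepsilon<u_1-u_0,\qquad 0<u<u_1-\bar\varepsilon.\tag{4.1}$$

The constants depend only on $u_0,u_1,\varepsilon,u,\kappa$. For example, $u_0=1/16$ and $u_1=9/16$ give breakdown point $1/4$. Condition (4.1) then allows every $\varepsilon\le1/4$, and it allows $u=1/2$ when $\varepsilon\le0.03$.

### 4.2. An oracle inequality

It is convenient to use an assumption that covers both (A1) and (A2).

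**(A3)** For some $\mu\in\mathcal H$, some $r>0$ and some positive semidefinite operator $\Sigma$ of finite rank, the set
$$\mathcal G=\{x:\langle x-\mu,(I+\Sigma)^{-1}(x-\mu)\rangle\le r^2\}$$
has $P(\mathcal G)\ge1-\varepsilon$.

The role of the dimension is played by $D=\max\{1,\log\det(I+\Sigma)\}$.

**Theorem 4.1.** *Assume (A3) and (4.1). There is a constant $C$ such that all $\kappa$-directions with $q\ge CD$ have the following properties.*

*(a) If $\sigma(\phi_q)>0$, there is $x_0\in\mathcal G$ with*
$$\mathbb P\bigl(X\in\mathcal G,\ \|\pi_q(X-x_0)\|\le Cr\bigr)\ge u.$$
*In particular, $\mathcal E_q(u)\le Cr$.*

*(b) If $\sigma(\phi_q)=0$, then $\mathcal E_q(u_0)=0$.*

*Consequently, $\mathcal E_q(u)\le Cr$ in both cases when $u\le u_0$.*

**Corollary 4.1.** *Assume (A1) and (4.1), and suppose that $u\le u_0$ or $\sigma(\phi_q)>0$. Then all $\kappa$-directions satisfy*

$$\mathcal E_q(u)\le C\bigl(r+Re^{-cq/m}\bigr).$$

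When $R/r$ is large, about $m\log(R/r)$ directions thus suffice to reach an error of order $r$. By Theorems 3.1 and 3.2, the worst-case number for the MAD or Tukey's scale is of order $m(R/r)^2$.

### 4.3. Estimated directions

Theorem 4.1 applies to empirical measures, so it bounds the residuals in any data set. The estimated directions also reconstruct new curves, with no eigenvalue gap or moment assumption.

**Theorem 4.2.** *Assume that $P$ satisfies (A3) and that (4.1) holds. Let $P_n$ be the empirical measure of $n$ independent observations from $P$. There are $C,c>0$ such that, if $n\ge CD$, the following holds with probability at least $1-e^{-cn}$. For every $q\ge CD$ and all $\kappa$-directions $\widehat\phi_1,\dots,\widehat\phi_q$ of $P_n$ such that the empirical scale of $\widehat\phi_q$ is positive, the error of these directions under $P$ satisfies $\mathcal E_q(u)\le Cr$.*

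*The positivity condition holds whenever the observations are affinely independent and $q^2+n<u_0n^2$.*

## 5. Worst-case rates

We can now compare the scales on the class (A2). The constants below depend on neither $q$ nor the law.

**Corollary 5.1.** *Let $a>0$ and $\varepsilon,u\in(0,1)$.*

*(a) Consider an $M$-scale satisfying (M), with $\varepsilon<\delta$ and $u<1-\delta-\varepsilon$. The supremum of $\mathcal E_q(u)$, over laws satisfying (A2) and their exact directions, lies between $c\,q^{-a/(2a+1)}$ and $C\,q^{-a/(2a+1)}$.*

*(b) Consider $\sigma_{\mathrm G}$ under (4.1), and suppose that $u\le u_0$ or $\sigma(\phi_q)>0$. Under (A2), all $\kappa$-directions satisfy $\mathcal E_q(u)\le Cq^{-a}$.*

*(c) For each $q$, there is a law satisfying (A2) for which every orthonormal system of size $q$ has $\mathcal E_q(u)\ge cq^{-a}$.*

**Remark 5.1.** Part (a) holds for every admissible $\delta$. Lowering the breakdown point of Tukey's scale to $1/4$ therefore does not improve its exponent. After rescaling, part (b) applies to the process of Theorem 3.3, whose nonzero projections have densities by construction. For that process, the geometric scale gives $\mathcal E_q(u)=O(q^{-a})$ at every level $u<u_1$.

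## 6. Concluding remarks

We have determined how far the approximation property of classical principal components extends to robust projection pursuit. The main conclusions are as follows.

(a) With the MAD or Tukey's scale, any positive fraction of atypical curves makes the worst-case exponent $a/(2a+1)$, whereas the best basis has exponent $a$. Consistency of the estimators does not prevent this loss.

(b) A different robust scale gives one nested basis that attains the optimal exponent for all $a$ at once. Each maximization need only be solved to within a constant factor.

Our results concern the raw directions and the stated quantile levels, and the constants have not been optimized. Condition (4.1) becomes restrictive as the breakdown point of $\sigma_{\mathrm G}$ approaches $1/2$. We do not know whether some scale with breakdown point exactly $1/2$ attains the rate $q^{-a}$.

## Appendix

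Throughout, $X'$ is an independent copy of $X$, and $G$ is a standard normal variable. We use two elementary facts.

If $G_m$ is standard Gaussian in $\mathbb R^m$, its density bound times the volume of a ball of radius $s\sqrt m$ is at most $(\sqrt e\,s)^m$. Hence

$$\sup_x\mathbb P(\|G_m-x\|\le s\sqrt m)\le2s.\tag{A.1}$$

If $L$ is finite dimensional and $L'=\pi_qL$, then $\|\pi_qz-\pi_{L'}z\|=\operatorname{dist}(\pi_qz,\pi_qL)\le\operatorname{dist}(z,L)$. Hence

$$\|\pi_qz\|\le\|\pi_{L'}z\|+\operatorname{dist}(z,L).\tag{A.2}$$

### A.1. Proofs for Section 3

**Proof of Theorem 3.1.** Let $\mathcal G$ be the set described in (A1). The hypotheses imply $\varepsilon<1/2$, so we can choose $K$ with $\varepsilon+K^{-2}<\min(\delta,1/2)$.

By Bessel's inequality, there is $j\le q$ such that $Y=\langle\phi_j,X-\mu\rangle$ satisfies $\mathbb E[Y^2;X\in\mathcal G]\le R^2/q$. With $b=KR/\sqrt q$, we get $\mathbb P(|Y|>b)\le\varepsilon+K^{-2}$. Therefore $|\operatorname{med}Y|\le b$, and

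$$\mathbb E\chi((Y-\operatorname{med}Y)/s)\le\varepsilon+K^{-2}+\chi(2b/s).$$

The right side is at most $\delta$ when $s$ is a large enough multiple of $b$. Since $\phi_j$ is a $\kappa$-direction,

$$\sigma(\alpha)\le C_1R\|\alpha\|/\sqrt q\qquad\text{for all }\alpha\in T_q.\tag{A.3}$$

Put $\eta=(1-\delta-\varepsilon-u)/2$ and choose $K_1$ with $\delta/\chi(K_1)\le\delta+\eta$. For any $Y$ and any $s>\sigma_{\mathrm M}(Y)$, Markov's inequality gives

$$\mathbb P(|Y-\operatorname{med}Y|>K_1s)\le\delta+\eta.$$

Let $L'=\pi_qL$. By (A.3), for each $g\in L'$ with $\|g\|^2\le2m$ there is a set $A_g\subset\mathcal G$, with $P(A_g)\ge u+\eta$, on which $\langle g,x\rangle$ varies by at most $b_1=C_2R\sqrt{m/q}$.

Set $\Lambda=2/(u\eta)$ and

$$\Delta(g)=\mathbb P\bigl(|\langle g,X-X'\rangle|\le b_1,\ \|\pi_{L'}(X-X')\|>\Lambda b_1\bigr).$$

If $g$ is standard Gaussian in $L'$, then $\mathbb E\Delta(g)\le1/\Lambda$ and $\mathbb E\|g\|^2\le m$. So some $g$ has both $\Delta(g)\le2/\Lambda$ and $\|g\|^2\le2m$. By Fubini's theorem, there is $x_0\in A_g$ with

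$$\mathbb P\bigl(X\in A_g,\ \|\pi_{L'}(X-x_0)\|>\Lambda b_1\bigr)\le\frac{2}{\Lambda u}=\eta.$$

By (A.2), $\|\pi_q(X-x_0)\|\le\Lambda b_1+2r$ with probability at least $u$. ∎

**Proof of Proposition 3.1.** Only the component of a direction in $\mathcal H_N$ affects its scale. Write a unit vector of $\mathcal H_N$ as $\alpha=tf_1+y+z$, with $y\in E$ and $z\in F$. Its projection is symmetric with a positive density. Thus $\sigma(\alpha)$ is the unique root of $h(\alpha,s)=\delta$, where

$$h(\alpha,s)=\Bigl(\delta-\frac p2\Bigr)\mathbb E\chi\Bigl(\frac{tV+\tau G}s\Bigr)+p\,g\Bigl(\frac{\|y\|^2+\tau^2}{s^2}\Bigr)+\Bigl(1-\delta-\frac p2\Bigr)g\Bigl(\frac{v^2\|z\|^2+\tau^2}{s^2}\Bigr)\tag{A.4}$$

and $g(x)=\mathbb E\chi(\sqrt x\,G)$. The function $h$ is continuous, and it is strictly decreasing in $s$.

The function $g$ is a mixture of the functions $x\mapsto\mathbb P(\sqrt x|G|>b)$ over $b>0$. So $g'$ is positive and continuous on $(0,\infty)$. By (M),

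$$g(x)\le K_\chi x,\qquad g'(x)=\frac1{2x}\mathbb E[\chi(\sqrt x\,G)(G^2-1)]\le2K_\chi.$$

*Step 1: the maximal scale.* Let $s_*$ be the maximum of $\sigma$ on the unit sphere. Since $h(\alpha,s)\le\delta-p/2+2K_\chi/s^2$, we have $s_*\le s_2$ for a constant $s_2$.

For $\alpha=(f_1+y_0)/\sqrt2$, with $y_0$ a unit vector of $E$, the projections of the first two groups have densities bounded by $\sqrt2$. Hence $h(\alpha,s)\ge(\delta+p/2)(1-3c_\chi s)$, which gives $s_*\ge s_1>0$. The constants $s_1,s_2$ depend only on $\chi,\delta,p$.

Every unit vector satisfies $h(\alpha,s_*)\le\delta$, with equality exactly at the global maximizers of $\sigma$.

*Step 2: the form of a global maximizer.* At such a vector,

$$\delta\le\delta-p/2+K_\chi(\|y\|^2+v^2+\tau^2)/s_1^2.$$

If $v$ and $1/K$ are small, then $\|y\|^2\ge c_1:=ps_1^2/(4K_\chi)$.

For $s=s_*$ and $\|y\|^2\in[c_1,1]$, the second term of (A.4) has derivative at least $c_2>0$ with respect to $\|y\|^2$. Here $c_2$ depends only on $\chi,\delta,p$. The third term has derivative at most $2K_\chi v^2/s_1^2$ with respect to $\|z\|^2$. Fix $v$ so small that this is less than $c_2$. Moving squared norm from $z$ to $y$ then increases $h$ strictly, so $z=0$.

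Suppose next that $|t|R>8c_\chi s_2$. Replace $t$ by $t/2$ and increase $\|y\|^2$ by $3t^2/4$. The second term gains at least $3c_2t^2/4$. Since $|tV/2|>2c_\chi s_2$, the score in the first term still equals $1$ unless $\tau|G|>c_\chi s_2$. The first term therefore loses at most $\tau^2/(c_\chi s_2)^2$, and maximality gives $|t|\le C\tau\le C/R$.

In either case, $|t|\le K_0/R$ with $K_0$ independent of $K$. Taking $K\ge\sqrt2K_0$, we conclude that every global maximizer has $z=0$ and $t^2\le1/(2q)$.

*Step 3: the first $q$ directions are all global maximizers.* Suppose this holds for $\phi_1,\dots,\phi_{j-1}$, where $j\le q$. These vectors lie in $\mathbb Rf_1\oplus E$, and $\|\pi_{j-1}f_1\|^2\ge1/2$.

Their orthogonal complement in $\mathbb Rf_1\oplus E$ has dimension at least two. It contains a unit vector with $t=0$ and a unit vector with $t\ge1/\sqrt2$. Hence it contains a unit vector with any prescribed $t\in[0,1/\sqrt2]$. Since (A.4) depends only on $|t|$, $\|y\|$ and $\|z\|$, the space $T_{j-1}$ contains a global maximizer. So $\phi_j$ is one too.

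*Step 4: the residuals.* The unit vector $\pi_qf_1/\|\pi_qf_1\|$ lies in $T_q$, and the projection of the first group on it has density at most $\sqrt2/R$. Given the first group, the event $\|\pi_q(X-x_0)\|\le c_0\sqrt m$ thus has probability at most $3c_0$.

Since $F\subset T_q$, (A.1) bounds its probability given the third group by $2c_0/v$. The second group has probability $p$. Taking $c_0=pv/3$ completes the proof. ∎

**Proof of Theorem 3.2.** Fix $p<\frac12\min(\varepsilon,u,\delta,1-\delta)$. Use (3.1) with $\dim F=m-1$ and with $R_0=K\sqrt{\max(m,q)}$ in place of $R$. Let $L=\mathbb Rf_1\oplus F$.

By Markov's inequality, the following all hold with probability at least $1-\varepsilon$: the curve is not in the second group, $\|G_F\|\le2\sqrt{m/\varepsilon}$, and $\|G_N\|\le2\sqrt{N/\varepsilon}$. On this event $\operatorname{dist}(X,L)\le2\tau\sqrt{N/\varepsilon}$, and $\|X\|\le CR_0$ if $\tau$ is small.

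Multiply $X$ by $R/(CR_0)$, which does not change the directions. For small enough $\tau$, (A1) holds. Proposition 3.1 gives $\mathcal E_q(u)\ge c_0\sqrt{m-1}\,R/(CR_0)$. ∎

The next lemma allows us to place infinitely many copies of (3.1) in one process.

**Lemma A.1.** *Assume (M). Let $X_1$ be a symmetric, square integrable random vector in a subspace $H_1$ of finite dimension $N$. Suppose that it has an independent summand $\tau G_N$ with $\tau>0$.*

*There is $\eta>0$ with the following property. Let $X_2\in H_1^\perp$ be symmetric and independent of $X_1$, with $\mathbb E\|X_2\|^2\le\eta^2$. Then the first $N$ exact directions of $X_1+X_2$ are those of $X_1$, and they span $H_1$. The later ones are those of $X_2$ in $H_1^\perp$.*

**Proof.** For a unit vector $\alpha_1\in H_1$, let $Y_1=\langle\alpha_1,X_1\rangle$. Its density is positive and jointly continuous in $\alpha_1$ and its argument. By compactness, $\sigma(\alpha_1)$ lies in a fixed interval $[s_1,s_2]\subset(0,\infty)$. Also, $-\partial_s\mathbb E\chi(Y_1/s)$ is bounded below by a positive constant on $[s_1,s_2+1]$.

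The function $y\mapsto\mathbb E\chi((Y_1+y)/s)$ has second derivative at most $\tau^{-2}$ in absolute value. Adding an independent symmetric $Y_2$ with variance at most $\zeta^2$ therefore raises $\mathbb E\chi(Y_1/s)$ by at most $\zeta^2/(2\tau^2)$. It follows that there are $K,\zeta_0>0$, independent of $\alpha_1$, such that

$$\sigma_{\mathrm M}(Y_1+Y_2)\le\sigma_{\mathrm M}(Y_1)(1+K\zeta^2)\qquad\text{for }\zeta\le\zeta_0.$$

Write a unit vector outside $H_1$ as $\alpha=(\alpha_1+x\alpha_2)/\sqrt{1+x^2}$. Here $\alpha_1\in H_1$ and $\alpha_2\in H_1^\perp$ are unit vectors, and $0<x\le\infty$.

If $x\eta\le\zeta_0$ and $\eta^2(2K+K^2\zeta_0^2)<1$, then

$$\sigma(\alpha)\le\sigma(\alpha_1)\frac{1+K\eta^2x^2}{\sqrt{1+x^2}}<\sigma(\alpha_1).$$

If $x\eta>\zeta_0$, the projection on $\alpha$ has variance at most $C\eta^2$. By (M), $\sigma(\alpha)\le C'\eta$, which is less than $s_1$ for small $\eta$.

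If $\alpha$ is orthogonal to earlier directions lying in $H_1$, then so is its component in $H_1$. By induction, each of the first $N$ maxima is attained, and only in $H_1$. After that, the search is over $H_1^\perp$, where only $X_2$ contributes. ∎

**Proof of Theorem 3.3.** We construct $X=\sum_k(b_k/R_k)X^{(k)}$. The $X^{(k)}$ are independent, have the form (3.1), and occupy consecutive blocks of the basis. Let $N_k$ be the total dimension of the first $k$ blocks, with $N_0=0$.

Take $p_k=2^{-k}\min(\delta,1-\delta)$, and let $v_k,K_k,c_k$ be the corresponding constants of Proposition 3.1. Given the earlier blocks, make the following choices in order.

1. Put $b_k=2^{-k}\min\{(N_{k-1}+2)^{-a},\eta_1,\dots,\eta_{k-1}\}$.
2. Choose $q_k$ so large that $\omega_{N_{k-1}+q_k}\le b_kc_k/K_k$.
3. Put $m_k=\lceil q_k^{1/(2a+1)}\rceil$, $R_k=K_k\sqrt{q_k}$ and $\tau_k=\min(R_k^{-1},N_k^{-a-1/2})$.
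4. Let $\eta_k$ be the constant of Lemma A.1 for $(b_k/R_k)X^{(k)}$.

The $k$th summand has second moment at most $3b_k^2$. Hence $\mathbb E\|X\|^2<\infty$, and the sum of the blocks after the $k$th has second moment at most $\eta_k^2$. By Lemma A.1, exact directions exist and exhaust the blocks in order. Within block $k$ they are exact directions of $X^{(k)}$.

Take $q=N_{k-1}+q_k$, and keep only the component of the residual in block $k$. For $u>2p_k$, Proposition 3.1 gives

$$\mathcal E_q(u)\ge\frac{b_kc_k}{K_k}\sqrt{m_k/q_k}\ge\omega_q\,q^{-a/(2a+1)}.$$

This proves (c).

For (a), remove from $X^{(k)}$ the term $G_E$ whenever it occurs. What is left of the $k$th summand has expected $|\cdot|_a$-norm at most

$$\frac{b_k}{R_k}\Bigl\{(N_{k-1}+1)^aR_k+(N_{k-1}+1+m_k)^a\sqrt{m_k}+\tau_kN_k^{a+1/2}\Bigr\}\le C_a2^{-k}.$$

These bounds are summable. Since $\sum p_k<\infty$, almost surely only finitely many terms were removed, and each has finite norm. This proves (a).

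It remains to remove ties. Fix one sequence $(\phi_j)$ of exact directions. It is an orthonormal basis, with $|\phi_j|_a<\infty$ and $\sigma(\phi_j)>0$. Choose strictly decreasing $\theta_j>0$ with $\sum\theta_j|\phi_j|_a<\infty$, and define $A\phi_j=(1+\theta_j)\phi_j$.

The scale of $\langle\alpha,AX\rangle$ is $\sigma(A\alpha)$. For a unit vector $\alpha\in T_{j-1}$,

$$\sigma(A\alpha)\le\sigma(\phi_j)\|A\alpha\|\le(1+\theta_j)\sigma(\phi_j),$$

with equality throughout exactly when $\alpha=\pm\phi_j$. So the exact directions of $AX$ are the $\phi_j$, and they are unique up to sign.

Property (a) persists because $|AX-X|_a\le\|X\|\sum\theta_j|\phi_j|_a$. Property (c) persists because $\|\pi_q(AX-x_0)\|\ge\|\pi_q(X-A^{-1}x_0)\|$. Finally, every nonzero projection of $AX$ has an independent nondegenerate Gaussian summand, and hence a positive density. By Remark 2.1, $AX$ satisfies (b). ∎

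### A.2. Proofs for Section 4

We need three lemmas. The first holds for any orthonormal system. It is a geometric form of the log-determinant argument from online ridge regression; see Azoury and Warmuth (2001). Determinants are also the main tool of DeVore, Petrova and Wojtaszczyk (2013).

**Lemma A.2.** *Let $\phi_1,\dots,\phi_q$ be orthonormal, and let $\Sigma$ be positive semidefinite of finite rank. There are $\alpha_j\in T_{j-1}$ such that*

$$\sum_{j\le q}\|\alpha_j\|^2\le\log\det(I+\Sigma),\qquad\sum_{j\le q}\langle\phi_j-\alpha_j,x\rangle^2\le\langle x,(I+\Sigma)^{-1}x\rangle\quad\text{for all }x\in\mathcal H.$$

**Proof.** Write $\Sigma=BB^*$ with $B:\mathbb R^k\to\mathcal H$. In $\mathcal H\oplus\mathbb R^k$, consider $\widetilde L=\{(Bz,z):z\in\mathbb R^k\}$. For $x\in\mathcal H$,

$$\operatorname{dist}(x,\widetilde L)^2=\min_z\{\|x-Bz\|^2+\|z\|^2\}=\langle x,(I+\Sigma)^{-1}x\rangle.$$

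Let $\gamma_j$ be the projection of $\phi_j$ onto $\widetilde L+\operatorname{span}(\phi_1,\dots,\phi_{j-1})$. Put $\beta_j=\phi_j-\gamma_j$, and let $\alpha_j$ be the component of $\gamma_j$ in $\mathcal H$. Both $\phi_j$ and $\beta_j$ are orthogonal to the earlier directions, so $\alpha_j\in T_{j-1}$.

The $\beta_j$ are mutually orthogonal, are orthogonal to $\widetilde L$, and have norm at most $1$. Since $\langle\phi_j-\alpha_j,x\rangle=\langle\beta_j,x\rangle$ for $x\in\mathcal H$, Bessel's inequality gives the second claim.

Let $z_1,\dots,z_k$ be the standard basis of $\mathbb R^k$. Compute the Gram determinant of the vectors $(Bz_i,z_i)$ and $\phi_j$ by orthogonalizing in the two possible orders of these two families. This gives

$$\det(I+B^*B)\prod_{j\le q}\|\beta_j\|^2=\det(I+B^*\pi_qB)\ge1.$$

The first claim follows, since $\det(I+B^*B)=\det(I+\Sigma)$ and $\|\beta_j\|^2=1-\|\gamma_j\|^2\le\exp(-\|\alpha_j\|^2)$. ∎

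Put $J(t)=\min\{u_1,\max(u_0,t)\}$, which is nondecreasing and $1$-Lipschitz. Suppose that $0\le W\le S$ and $\operatorname{gm}(S)>0$. Computing the area between the two log-quantile functions in two ways gives

$$w\log\frac{\operatorname{gm}(S)}{\operatorname{gm}(W)}=\int_0^\infty\bigl\{J(\mathbb P(W\le x))-J(\mathbb P(S\le x))\bigr\}\frac{dx}x.\tag{A.5}$$

The integrand is nonnegative, and both sides may be infinite.

The second lemma uses Gaussian rounding, a device applied to products of linear forms by Anari et al. (2017) and Yuan and Parrilo (2022). From now on, $Z=X-X'$.

**Lemma A.3.** *Let $\Gamma$ be positive semidefinite, with trace at most $3$ and range in a closed subspace $T\ne\{0\}$. Then $S=\langle Z,\Gamma Z\rangle^{1/2}$ satisfies*

$$\operatorname{gm}(S)\le\sqrt6\,e^{2/w}\sup\{\sigma(\alpha):\alpha\in T,\ \|\alpha\|=1\}.$$

**Proof.** We may assume $\operatorname{gm}(S)>0$. Let $\psi\sim N(0,\Gamma)$ be independent of $Z$. Put $\Delta=\max\{0,\log(S/|\langle\psi,Z\rangle|)\}$, with $\Delta=0$ when $S=0$. Given $Z$ with $S>0$, the ratio $\langle\psi,Z\rangle/S$ is standard normal. Therefore

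$$\mathbb E\Delta\le\int_0^\infty\mathbb P(|G|<e^{-t})\,dt\le1.$$

Since $\mathbb E\|\psi\|^2\le3$, we can fix $\psi\in T$ with $\mathbb E_Z\Delta\le2$ and $\|\psi\|^2\le6$.

Apply (A.5) to $W=Se^{-\Delta}$. Its right side is at most

$$\int_0^\infty\mathbb P(W\le x<S)\,\frac{dx}x=\mathbb E_Z\Delta\le2.$$

As $|\langle\psi,Z\rangle|\ge W$, we obtain $\sigma(\psi)\ge\operatorname{gm}(W)\ge e^{-2/w}\operatorname{gm}(S)$. ∎

The third lemma shows that the geometric scale grows when the regular observations are moved outward, wherever the exceptional ones lie.

**Lemma A.4.** *Let $0\le W\le S$, $\theta>0$, $\Lambda>1$ and $0<u<u_1$. Let $A$ be an event with $\mathbb P(A^c)\le\varepsilon'$. Suppose that $S\ge\Lambda W$ on $A\cap\{W>\theta\}$, and that $\mathbb P(A,\ S\le\Lambda\theta)\le u$. Then*

$$\operatorname{gm}(S)\ge\Lambda^{\{u_1-\max(u_0,u)-\varepsilon'\}/w}\operatorname{gm}(W).$$

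**Proof.** We may assume $\operatorname{gm}(W)>0$. Fix $x\in[\theta,\Lambda\theta)$, and for $k\ge0$ put

$$g_k=\mathbb P(A,\ W\le x\Lambda^k),\qquad b_k=\mathbb P(A^c,\ W\le x\Lambda^k).$$

The hypotheses give $\mathbb P(S\le x)\le u+b_0$, and $\mathbb P(S\le x\Lambda^k)\le g_{k-1}+b_k$ for $k\ge1$. By the properties of $J$,

$$J(\mathbb P(S\le x))\le J(u)+b_0,$$

$$J(\mathbb P(S\le x\Lambda^k))\le J(g_{k-1}+b_{k-1})+b_k-b_{k-1}\qquad(k\ge1).$$

Now $\mathbb P(W\le x\Lambda^k)=g_k+b_k\to1$ and $b_k\le\varepsilon'$. Telescoping yields

$$\sum_{k\ge0}\bigl\{J(\mathbb P(W\le x\Lambda^k))-J(\mathbb P(S\le x\Lambda^k))\bigr\}\ge u_1-J(u)-\varepsilon'.$$

Integrate over $x\in[\theta,\Lambda\theta)$ with respect to $dx/x$. The left side becomes the part of the integral in (A.5) over $[\theta,\infty)$, and the right side is multiplied by $\log\Lambda$. ∎

**Proof of Theorem 4.1.** (a) Define $\eta>0$ by $2\eta=u_1-\max(u_0,u)-\bar\varepsilon$. Fix $\Lambda>1$ such that

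$$\Lambda^{\eta/w}>\sqrt6\,e^{2/w}/\kappa,\tag{A.6}$$

and suppose that $q\ge8\Lambda^2D$.

Let $L$ be spanned by the eigenvectors of $\Sigma$ whose eigenvalues are at least $1$. Then $\dim L\le D/\log2\le2D$, and $\operatorname{dist}(z,L)^2\le2\langle z,(I+\Sigma)^{-1}z\rangle$ for all $z$. The event $A_0=\{X,X'\in\mathcal G\}$ has probability at least $1-\bar\varepsilon$. On it,

$$\langle Z,(I+\Sigma)^{-1}Z\rangle\le4r^2,\qquad\operatorname{dist}(Z,L)\le3r.\tag{A.7}$$

Take $\alpha_1,\dots,\alpha_q$ from Lemma A.2. Then

$$\sum_{j\le q}\Bigl\{\frac{\|\alpha_j\|^2}D+\frac{\mathbb E[\langle\phi_j-\alpha_j,Z\rangle^2;A_0]}{4r^2}\Bigr\}\le2.$$

Fix an index $j$ whose term is at most $2/q$. Put $\theta^2=32r^2/(q\eta)$ and

$$A=A_0\cap\{|\langle\phi_j-\alpha_j,Z\rangle|\le\theta/2\}.$$

Markov's inequality gives $\mathbb P(A^c)\le\bar\varepsilon+\eta$.

With $L'=\pi_qL$, define

$$\Gamma=\phi_j\otimes\phi_j+4\Lambda^2\,\alpha_j\otimes\alpha_j+\frac{\pi_{L'}}{2D},\qquad S=\langle Z,\Gamma Z\rangle^{1/2},\qquad W=|\langle\phi_j,Z\rangle|.$$

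The range of $\Gamma$ lies in $T_{j-1}$, and its trace is at most $1+8\Lambda^2D/q+1\le3$. Lemma A.3 gives

$$\operatorname{gm}(S)\le\sqrt6\,e^{2/w}\kappa^{-1}\operatorname{gm}(W).\tag{A.8}$$

Here $\operatorname{gm}(W)=\sigma(\phi_j)\ge\kappa\sigma(\phi_q)>0$.

Clearly $S\ge W$. On $A\cap\{W>\theta\}$ we have $|\langle\alpha_j,Z\rangle|\ge W/2$, and so $S\ge\Lambda W$. If $\mathbb P(A,\ S\le\Lambda\theta)$ were at most $u$, Lemma A.4 would give $\operatorname{gm}(S)\ge\Lambda^{\eta/w}\operatorname{gm}(W)$. This contradicts (A.6) and (A.8). Hence

$$\mathbb P(A,\ S\le\Lambda\theta)>u.$$

On this event, $\|\pi_{L'}Z\|^2\le2D\Lambda^2\theta^2\le8r^2/\eta$. By (A.2) and (A.7), $\|\pi_qZ\|\le(\sqrt{8/\eta}+3)r$ there. Fubini's theorem provides a value $x_0\in\mathcal G$ of $X'$ with the required property.

(b) In this case $\sigma$ vanishes on $T_{q-1}$. Apply Lemma A.3 with an operator $\Gamma$ that is injective on $T_{q-1}$. It gives $\operatorname{gm}(S)=0$, which forces $\mathbb P(S=0)\ge u_0$. That is,

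$$\mathbb P(\pi_{q-1}X=\pi_{q-1}X')\ge u_0.\tag{A.9}$$

Fubini's theorem gives $\mathcal E_q(u_0)=0$. This argument uses neither (A3) nor the lower bound on $q$. ∎

**Proof of Corollary 4.1.** Let $C_0\ge1$ be the constant of Theorem 4.1, and put $c=1/(4C_0)$. If $q<2C_0m$, the claim follows from $\mathcal E_q(u)\le R$.

Otherwise, put $r_1=\max(r,Re^{-cq/m})$ and $\Sigma=(R/r_1)^2\pi_L$. Then (A3) holds with $\sqrt2\,r_1$ in place of $r$. Moreover, $D\le m+2cq\le q/C_0$, so Theorem 4.1 applies. ∎

**Proof of Theorem 4.2.** Choose $\eta>0$ so small that (4.1) holds with $\varepsilon+\eta$ and $u+3\eta$ in place of $\varepsilon$ and $u$. Let $L$ be as in the proof of Theorem 4.1. Consider the class $\mathcal C$ of sets

$$\mathcal G\cap\{x:\langle\beta,x\rangle\in\mathcal I\},$$

where $\beta\in L$ and $\mathcal I$ is a closed interval. It contains $\mathcal G$ and has VC dimension at most $C_1D$.

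For a class of VC dimension $d$, one has $\mathbb E\sup|P_n-P|\le C\sqrt{d/n}$. The supremum exceeds its mean by $t$ with probability at most $e^{-2nt^2}$; see Devroye and Lugosi (2001, Chapters 2–4). Thus, for $n\ge CD$, we have $\sup_{\mathcal C}|P_n-P|\le\eta$ with probability at least $1-e^{-cn}$. We work on this event.

Since $P_n(\mathcal G)\ge1-\varepsilon-\eta$, Theorem 4.1(a) applies to $P_n$ at level $u+3\eta$. Let $\pi_q$ refer to the estimated directions, and put $B=\pi_q\pi_L$. By (A.7), $\|B(x-x_0)\|$ and $\|\pi_q(x-x_0)\|$ differ by at most $3r$ when $x,x_0\in\mathcal G$. Hence, for some $x_0\in\mathcal G$ and $s=C_2r$,

$$P_n\{x\in\mathcal G:\|B(x-x_0)\|\le s\}\ge u+3\eta.$$

Let $g$ be standard Gaussian in the range of $B$. The set

$$A_g=\{x\in\mathcal G:|\langle g,B(x-x_0)\rangle|\le s/\eta\}$$

belongs to $\mathcal C$. Averaging over $g$, and using Markov's inequality and the bound on the normal density, we get

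$$u+2\eta\le\mathbb E_gP_n(A_g)\le\mathbb E_gP(A_g)+\eta\le P\{x\in\mathcal G:\|B(x-x_0)\|\le s/\eta^2\}+2\eta.$$

Therefore $\mathcal E_q(u)\le s/\eta^2+3r$.

For the last assertion, group the observations according to the value of $\pi_{q-1}X_i$, and let $n_l$ be the group sizes. Affine independence gives $\sum(n_l-1)\le q-1$. Hence $\sum n_l^2\le n+q^2<u_0n^2$. So (A.9) fails for $P_n$, and the empirical scale of $\widehat\phi_q$ is positive. ∎

### A.3. Proof of Corollary 5.1

(a) Let $m=\lceil q^{1/(2a+1)}\rceil$. Assumption (A2) implies (A1) with $L=\mathcal H_m$, $R=1$ and $r=m^{-a}$. Theorem 3.1 gives the upper bound.

For the lower bound, take (3.1) with this $m$, with $R=K\sqrt q$, and with $p$ as in the proof of Theorem 3.2. On the event used in that proof, and for small $\tau$,

$$|X|_a\le R+2(m+1)^a\sqrt{m/\varepsilon}+1\le C\sqrt q.$$

So $X/(C\sqrt q)$ satisfies (A2). By Proposition 3.1, its error is at least $c\sqrt{m/q}\ge cq^{-a/(2a+1)}$.

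(b) For $m\ge1$, put $d_i=\min(1,i/m)^{2a+1}$ for $i\ge0$, and define $\Sigma$ by $(I+\Sigma)^{-1}f_i=d_if_i$. Then

$$\log\det(I+\Sigma)=(2a+1)\log(m^m/m!)\le(2a+1)m.$$

If $|x|_a\le1$, summation by parts gives

$$\langle x,(I+\Sigma)^{-1}x\rangle=\sum_{i=1}^m(d_i-d_{i-1})\operatorname{dist}(x,\mathcal H_{i-1})^2\le(2a+1)m^{-2a}.$$

Apply Theorem 4.1 with $m=\lfloor c'q\rfloor$, for a small constant $c'$. For the finitely many $q$ with $c'q<1$, use $\mathcal E_q(u)\le1$.

(c) Let $X=c'q^{-a-1/2}G_{2q}$, where $G_{2q}$ is standard Gaussian in $\mathcal H_{2q}$. For small $c'$, Markov's inequality gives (A2). For any orthonormal system of size $q$, the space $T_q\cap\mathcal H_{2q}$ has dimension at least $q$. By (A.1), $\mathcal E_q(u)\ge c'uq^{-a}/2$. ∎
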